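# Undersmoothing freezes the iterative penalized least squares algorithm for single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Huang (2011) fit the single index model by alternating a local linear estimate of the link with a linearized penalized least squares step. Their oracle theorem concerns a local minimizer and requires $nh^3\to\infty$ and $nh^4\to0$. We show that it does not extend to the output of the algorithm. We assume a fixed dimension, normal errors, a smooth link, a standard compactly supported kernel, no trimming, and a tuning parameter of order at most $n^{-1/2+o(1)}$. The covariate density must decay regularly to zero, as a normal density or a smooth bump does. For nonrandom $h\asymp n^{-\gamma}$ with $1/4<\gamma<1/3$, the iterates are root-$n$ consistent only if the starting value is, and then they never move more than $o_p(n^{-1/2})$ from it. Started from a consistent ordinary least squares estimate, the algorithm keeps that estimate's limit law and removes no variable. This also holds at the recommended order $h\asymp n^{-1/3}$. The exponent $1/4$ is sharp: for centered normal covariates, $1/6<\gamma<1/4$ and a root-$n$ start, suitably tuned SCAD iterates have the oracle property.

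*Keywords:* Gauss–Newton algorithm; Local linear regression; Lower bound; SCAD penalty; Single index model

## 1. Introduction

The single index model $E(y|X)=g(X^T\beta_0)$ lets the response depend nonlinearly on the covariates while requiring only univariate smoothing. The index $\beta_0$ can be estimated at the root-$n$ rate although the link $g$ is unknown; see Härdle et al. (1993), Ichimura (1993) and Carroll et al. (1997). Peng and Huang (2011) added the SCAD penalty of Fan and Li (2001) to the least squares criterion. They obtained a local minimizer with the oracle property under the bandwidth condition

$$nh^3\to\infty,\qquad nh^4\to0.\tag{1.1}$$

A separate question is whether such a minimizer is ever computed. Peng and Huang alternate between smoothing and a penalized Gauss–Newton step. They argue by analogy with the EM algorithm that this iteration should converge, and they describe its cost as comparable to that of ordinary least squares. The natural improvement of their theorem would be an oracle property for the iterates themselves.

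Guarantees of this type exist for other procedures. Xia (2006) analyzed iterative estimators based on local gradients and minimum average variance. Xu et al. (2026) analyzed a line search for a ridge-protected kernel likelihood with normal covariates. For the alternating scheme, Yu and Ruppert (2002) reported numerical instability, and Liang et al. (2010) used profiling instead. The closest precedent for our mechanism is Seifert and Gasser (1996), who showed that nearly coincident design points can make the unconditional variance of a local linear fit infinite. We know of no earlier lower bound for the iterates of the alternating algorithm.

In this paper we show that such points can stop the algorithm permanently. Under the conditions of Section 3, which include the simulation model of Peng and Huang, this happens for every nonrandom power bandwidth satisfying (1.1). Isolated pairs of observations in the tails of the index confine the iterates near $\beta_0$ to random cells of diameter about $h^2$. The undersmoothing condition $nh^4\to0$ says exactly that $h^2$ is smaller than the statistical error. The confinement argument is the one that keeps the affine scaling method of Dikin (1967) inside a polytope. We also show that the exponent $1/4$ is sharp, and that omitting thinly populated windows removes the obstruction.

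Section 2 describes the algorithm and the mechanism. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. The iterative algorithm for single index models

### 2.1. Estimation method

We observe independent copies of

$$y_i=g(U_i)+\varepsilon_i,\qquad U_i=X_i^T\beta_0,\qquad i=1,\dots,n,$$

where $X_i\in\mathbb R^p$, $p\ge2$ is fixed and $\|\beta_0\|=1$. The first $s$ coordinates of $\beta_0$ form the vector $\beta_{10}$ and are nonzero. The others vanish. A subscript $1$ or $11$ on a vector or matrix denotes the corresponding block.

For a unit vector $\beta$, write

$$u_i=X_i^T\beta,\qquad v_{ij}=v_{ij}(\beta)=(u_j-u_i)/h,\qquad K_{ij}=K(v_{ij}).$$

The algorithm, with its normalization made explicit, is as follows.

*Step 0:* Choose a unit vector $\beta^{(0)}$. Peng and Huang suggest the normalized ordinary least squares estimate.

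*Step 1:* At the current $\beta$, let $(\hat g_i,\hat g_i')$ minimize $\sum_jK_{ij}\{y_j-a-b(u_j-u_i)\}^2$ over $(a,b)$. If the slope is undetermined, put $\hat g_i'=0$. Let $r_i=y_i-\hat g_i$.

*Step 2:* Minimize

$$L(\Delta)=\sum_{i=1}^n(r_i-\hat g_i'X_i^T\Delta)^2+n\sum_{j=1}^pp_\lambda(|\beta_j+\Delta_j|)\tag{2.1}$$

and move to $\beta^+=(\beta+\Delta)/\|\beta+\Delta\|$.

*Step 3:* Repeat Steps 1 and 2 to obtain $\beta^{(1)},\beta^{(2)},\dots$.

The iteration commutes with $\beta\mapsto-\beta$. We therefore use the distance $d(\beta,\beta')=\min\|\beta\pm\beta'\|$, and in limit laws we choose signs to agree with $\beta_0$.

### 2.2. Bandwidth and tuning parameters

Peng and Huang keep $h$ fixed across iterations in their theory. In practice they recommend a plug-in bandwidth of order $n^{-1/3}$ and a plug-in tuning parameter proportional to $\hat\sigma(\log n/n)^{1/2}$, where $\hat\sigma^2$ is the current residual mean square.

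Fix a sequence $\bar\lambda_n=n^{-1/2+o(1)}$. We call a step *admissible* if $L(\Delta)\le L(0)$ for some penalty with Lipschitz constant at most $\bar\lambda_n$. The penalty may depend on the data and change between steps.

This definition covers SCAD, the $L_1$ penalty and no penalty. It covers the plug-in tuning parameter, as shown after Lemma A.4. It also covers minimization of (2.1) with or without the constraint $\|\beta+\Delta\|=1$, and descent methods started at $\Delta=0$, such as local quadratic approximation (Hunter and Li, 2005).

Put

$$\Psi(\beta)=\sum_i\hat g_i'r_iX_i,\qquad H(\beta)=\sum_i(\hat g_i')^2X_iX_i^T,\qquad \|\Delta\|_H^2=\Delta^TH(\beta)\Delta .$$

Expanding (2.1) shows that every admissible step satisfies

$$\|\Delta\|_H^2\le2\Psi(\beta)^T\Delta+\sqrt p\,n\bar\lambda_n\|\Delta\|.\tag{2.2}$$

### 2.3. The effect of an isolated pair

Suppose the windows of observations $i$ and $j$ contain only these two points, and let $w=X_i-X_j$ with $w^T\beta\ne0$. The local linear fit interpolates them, so

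$$r_i=r_j=0,\qquad \hat g_i'=\hat g_j'=\frac{y_i-y_j}{w^T\beta}.\tag{2.3}$$

The pair adds nothing to $\Psi$, but it adds at least $\frac12(y_i-y_j)^2(w^T\Delta/w^T\beta)^2$ to (2.1). Crossing the hyperplane $w^T\beta=0$ therefore costs at least $\frac12(y_i-y_j)^2$, however close the hyperplane is.

Heuristically, the tails contain about $1/h$ such pairs, with gaps spread over $[0,h]$. The nearest hyperplanes are then at distance about $h^2$. Near $\beta_0$, a move of this length gains only about $\sqrt n\,h^2$, which tends to zero under (1.1).

## 3. Asymptotic properties

### 3.1. Lower bounds for the iterates

The following conditions are assumed throughout.

(C1) $X$ has a continuously differentiable density $f$ on $\mathbb R^p$ with $f(x)\le Ce^{-c\|x\|}$. For every $\eta\in(0,1)$ there is a $C_\eta$ such that $\|\nabla f\|\le C_\eta f^{1-\eta}$.

(C2) The first three derivatives of $g$ are bounded, and $Eg'(U)^2>0$.

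(C3) $K$ is a symmetric Lipschitz density supported on $[-1,1]$, and $K(v)\ge c(1-|v|)^3$ there.

(C4) The errors are $N(0,\sigma^2)$ with $\sigma>0$ and are independent of the covariates.

(C5) $h\asymp n^{-\gamma}$ is nonrandom, with $0<\gamma<1/2$.

Condition (C1) holds for nondegenerate normal densities, their finite mixtures, and the bounded design of Section 4.2. Condition (C3) holds for the triangular, Epanechnikov, biweight, triweight and tricube kernels.

The first theorem limits the speed of the algorithm everywhere on the sphere. It allows the bandwidth to be chosen from the data at each step.

**Theorem 3.1.** *Let $1/4<\gamma\le1/3$, $\eta>0$ and $C_0\ge1$. With probability tending to one, every admissible step, from every unit vector $\beta$ and with every bandwidth in $[h/C_0,C_0h]$, satisfies*

$$d(\beta^+,\beta)\le n^\eta\{nh^4\,d(\beta,\beta_0)+h^2\}.$$

In particular, halving an error that is bounded away from zero takes at least $n^{4\gamma-1-2\eta}$ iterations. At the recommended order of bandwidth this is $n^{1/3-2\eta}$. The next theorem shows that, with a fixed bandwidth, additional iterations do not help.

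**Theorem 3.2.** *Let $1/4<\gamma<1/3$, $\max(3\gamma/2,\,1-2\gamma)<\alpha<1/2$ and $\eta>0$. With probability tending to one, the following hold simultaneously for all starting values and all sequences of admissible steps with bandwidth $h$.*

(a) *If $d(\beta^{(0)},\beta_0)\le n^{-\alpha}$, then $\sup_{k\ge0}d(\beta^{(k)},\beta^{(0)})\le n^\eta h^2$.*

(b) *If $d(\beta^{(0)},\beta_0)>n^{-\alpha}$, then $\inf_{k\ge0}d(\beta^{(k)},\beta_0)\ge n^{-\alpha}/2$.*

**Remark 1.** For small $\eta$ we have $n^\eta h^2=o(n^{-1/2})$. Hence, under any stopping rule, the output is root-$n$ consistent if and only if the starting value is. In that case the two are asymptotically equivalent.

For the least squares start, the conclusion extends to a range that includes $\gamma=1/3$. Let $\Sigma=EXX^T$ and $P=I-\beta_0\beta_0^T$.

**Theorem 3.3.** *Let $1/4<\gamma<1/2$, and suppose that $\Sigma^{-1}E(Xy)=c_1\beta_0$ with $c_1\ne0$. Start from the normalized ordinary least squares estimate and take admissible steps with bandwidth $h$. Then:*

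(a) *For every $\eta>0$, $\sup_kd(\beta^{(k)},\beta^{(0)})\le n^\eta h^2$ with probability tending to one.*

(b) *With probability tending to one, no iterate has a zero coordinate.*

(c) *For any data-dependent index $\hat k$,*

$$\sqrt n(\beta^{(\hat k)}-\beta_0)\Rightarrow N(0,c_1^{-2}PVP),\qquad V=\Sigma^{-1}E\{(y-c_1U)^2XX^T\}\Sigma^{-1}.$$

### 3.2. Sharpness and a repair

Let $\mu_2=\int v^2K(v)\,dv$ and $\xi=g'(U)\{X-E(X|U)\}$, and define

$$A=E\{g'(U)^2XX^T\},\qquad W=E\xi\xi^T,\qquad \chi=\tfrac12\mu_2E\{g'(U)g''(U)X\}.$$

Because $X$ has a density, $A$ is positive definite and the null space of $W$ is spanned by $\beta_0$. Also $W\preceq A$.

We say that the iterates have the *oracle property* if two things hold. First, with probability tending to one, all $\beta^{(k)}$ with $k\ge1$ have the support of $\beta_0$. Second, for every sequence $k_n\to\infty$,

$$\sqrt n(\beta_1^{(k_n)}-\beta_{10})\Rightarrow N(0,\sigma^2W_{11}^+),$$

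where $W_{11}^+$ is the Moore–Penrose inverse.

**Theorem 3.4.** *Let $\beta^{(0)}$ be root-$n$ consistent. Suppose each step minimizes (2.1) over $\mathbb R^p$ with the SCAD penalty and $\lambda\in[\underline\lambda_n,\bar\lambda_n]$, where $\sqrt n\,\underline\lambda_n\to\infty$.*

(a) *If $1/6<\gamma<1/4$ and $\chi$ is a multiple of $A\beta_0$, the iterates have the oracle property.*

(b) *If $1/6<\gamma<1/4$ and $\chi$ is not a multiple of $A\beta_0$, then with probability tending to one every step from within $n^{-1/2}\log n$ of $\beta_0$ lands at distance at least $ch^2$ from $\beta_0$. Hence the iterates do not converge to a root-$n$ consistent limit.*

(c) *Let $1/4<\gamma<1/3$, and omit from the first sum in (2.1) every $i$ with $\#\{j:|v_{ij}|\le1\}<1/h$. Then the iterates have the oracle property.*

**Remark 2.** The condition on $\chi$ in (a) holds whenever $E(X|U)$ is a fixed vector times $U$, as for centered elliptical designs. For these designs the untrimmed algorithm attains the oracle law for exponents just below $1/4$, and is frozen for exponents just above it.

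## 4. Examples

### 4.1. The simulation model of Peng and Huang

Take $X\sim N_8(0,\Sigma)$ with $\Sigma_{jk}=0.5^{|j-k|}$, $g=\sin$, $\sigma^2=0.1$, and $\beta_0$ proportional to $(3,1.5,0,0,2,0,0,0)^T$. Then $\tau=\operatorname{Var}U=85/61$. The assumption of Theorem 3.3 holds with $c_1=Eg'(U)=e^{-\tau/2}$ (Brillinger, 1983).

Since $X-E(X|U)$ is independent of $U$,

$$PVP=E(y-c_1U)^2\,P\Sigma^{-1}P,\qquad W_{11}^+=P_{11}\Sigma_{11}^{-1}P_{11}/Eg'(U)^2 .$$

Moreover $(\Sigma^{-1})_{11}\succeq\Sigma_{11}^{-1}$. For $1/4<\gamma<1/2$, the algorithm started from least squares therefore keeps all five irrelevant variables with probability tending to one. The limiting variance of each relevant coefficient exceeds the oracle variance by a factor of at least

$$\frac{\{\sigma^2+(1-e^{-2\tau})/2-\tau e^{-\tau}\}(1+e^{-2\tau})}{2\sigma^2e^{-\tau}}>4.7 .$$

### 4.2. A bounded design

Let $f(x)\propto\exp\{-1/(1-\|x\|^2)\}$ on the open unit ball. Then $\|\nabla f\|\le Cf(1+|\log f|)^2$, so (C1) holds. The covariates are bounded, their density is infinitely differentiable, and every index has a uniformly continuous density that is positive on $(-1,1)$.

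Thus the effect does not require unbounded covariates. It does use the decay of the index density at the ends of its range. Every bounded design with a continuous density on $\mathbb R^p$ has an index density that tends to zero there, although not necessarily in the manner required by (C1).

### 4.3. A design for which more smoothing does not help

Let $p=2$ and $g=\sin$, and let $e$ be a unit vector orthogonal to $\beta_0$. Put $X=U\beta_0+\{Z+m(U)\}e$, with $U$ and $Z$ independent standard normal. Choose a smooth, odd, compactly supported $m$ with

$$E\{m(U)U\cos^2U\}=0,\qquad E\{m(U)\sin2U\}\ne0 .$$

This is possible because $u\cos^2u$ and $\sin2u$ are linearly independent odd functions. Then (C1) holds, $A\beta_0$ is a multiple of $\beta_0$, and $e^T\chi\ne0$. From a root-$n$ start, the algorithm is biased for $1/6<\gamma<1/4$ by Theorem 3.4(b), and frozen for $1/4<\gamma<1/3$ by Theorem 3.2.

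## 5. Discussion

The obstruction comes from holding the fitted link fixed in Step 2. After refitting, an isolated pair has zero residuals on both sides of its hyperplane, so it gives the profile criterion no reason to stop there. Our results concern the algorithm and do not contradict the existence of a good local minimizer.

The results are asymptotic. At $\gamma=1/3$ the ratio of $h^2$ to $n^{-1/2}$ decreases only like $n^{-1/6}$, so they do not conflict with good performance at the sample sizes simulated by Peng and Huang.

We have not treated the boundary case $\gamma=1/4$, kernels of unbounded support, ridged local fits, or a separate rule that deletes small coefficients without decreasing (2.1). For bandwidths updated from the data, we have proved the speed limit of Theorem 3.1 but not permanent confinement.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants, and $\ell=\log^2n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-B})$ for every $B$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $\|Y\|\le n^\eta Z$ w.o.p. for every $\eta>0$. These bounds are uniform over the nonrandom vectors fixed below, so polynomially many of them can be combined.

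W.o.p. $\max_i\|X_i\|\le\ell$ and $\max_i|y_i|\le\ell$. We also use two standard facts.

(P1) If a vector $a$ and a matrix $G$ depend only on the covariates, then $a^T\varepsilon\prec\|a\|$ and $\varepsilon^TG\varepsilon-\sigma^2\operatorname{tr}G\prec\|G\|_F$ (Hanson and Wright, 1971).

(P2) An event that holds w.o.p. for a Poisson($n$) sample size also holds w.o.p. for sample size $n$. Indeed, the Poisson variable equals $n$ with probability at least $cn^{-1/2}$.

**Lemma A.1.** *Fix a unit vector $\beta$ and a continuously differentiable function $\phi$ with bounded gradient. Let $f_\beta$ be the density of $X^T\beta$, and let $m(u)=E\{\phi(X)|X^T\beta=u\}$.*

(a) *We have $f_\beta(u)\le Ce^{-c|u|}$. For every $\eta\in(0,1)$, $|f_\beta'|\le C_\eta f_\beta^{1-\eta}$, and $f^\eta$ and $f_\beta^\eta$ are Lipschitz. The constants do not depend on $\beta$.*

(b) *We have $m(u_j)-m(u_i)\prec h$ whenever $|u_j-u_i|\le h$. If $a$ depends only on $u_1,\dots,u_n$, then $\sum_ja_j\{\phi(X_j)-m(u_j)\}\prec\|a\|$.*

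**Proof.** For $\eta<1/2$, Hölder's inequality on the hyperplane $x^T\beta=u$ gives

$$\int(1+\|x\|)f^{1-\eta}\le f_\beta(u)^{1-2\eta}\Big\{\int(1+\|x\|)^{1/(2\eta)}f^{1/2}\Big\}^{2\eta}\le C_\eta f_\beta(u)^{1-2\eta}.$$

Differentiation under the integral now proves (a). It also gives $|m'|\le C_\eta f_\beta^{-\eta}$ for every $\eta\in(0,1)$.

The probability that some $f_\beta(u_i)$ is below $n^{-B}$ is at most $n^{1-B/2}\int f_\beta^{1/2}$. Otherwise (a) gives $f_\beta\ge n^{-B}/2$ within $h$ of every $u_i$, and the first claim in (b) follows.

For the second claim, apply the Marcinkiewicz–Zygmund inequality conditionally on the $u_j$. The $q$th absolute moment of the sum divided by $\|a\|$ is at most $C_qE\max_j|\phi(X_j)-m(u_j)|^q\le C_q'n$. Markov's inequality with $q$ large finishes the proof. □

By (a), wherever $f$ or $f_\beta$ is at least $n^{-2}$, it changes by a factor $1+O(n^\eta t)$ over distances $t\le n^{-c}$, for every $\eta>0$. We use this repeatedly.

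**Lemma A.2.** *Fix a unit vector $\beta_*$, and let $\rho=n^\eta h^2$ with $0<\eta<\gamma/2$. W.o.p. there are $2(p-1)$ vectors $w_e$ such that the cone $\mathcal P=\{b:w_e^Tb>0\text{ for all }e\}$ has the following properties.*

(a) *$\mathcal P$ contains every unit vector within $\rho/4$ of $\beta_*$. Every unit vector in $\mathcal P$ is within $C\rho$ of $\beta_*$.*

(b) *For every unit $\beta\in\mathcal P$, every bandwidth in $[h/2,3h/2]$ and every $\Delta$,*

$$|w_e^T\Delta|\le\sqrt2\,\|\Delta\|_H\,w_e^T\beta,\qquad \|\Delta\|\le C\ell\rho\|\Delta\|_H .$$

**Proof.** The density $f_{\beta_*}$ is bounded and has exponential tails, so it exceeds a constant at some point bounded away from zero. Moving outwards from that point, we find $u_*$ with $|u_*|\ge c$ and $f_{\beta_*}(u_*)=1/(nh)$. By the tail bound in (C1), the hyperplane $x^T\beta_*=u_*$ contains a point $x_*$ with $f(x_*)\ge c\ell^{-p}/(nh)$.

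Let $a_n=n^{-\eta/(4p+4)}$. For large $n$, we have $f\ge a_n/(nh)$ within $4a_n$ of $x_*$, and $f_{\beta_*}\le2/(nh)$ on $[u_*,u_*+a_n]$. Choose at least $ca_n/h$ disjoint intervals of length $5h$ in $[u_*,u_*+a_n]$.

Let $e$ range over an orthonormal basis of $\beta_*^\perp$ and its negatives. Call an interval *successful for $e$* if it contains exactly two indices $X_i^T\beta_*$ and $X_j^T\beta_*$, both in its middle fifth, with $|y_i-y_j|\ge1$ and

$$w_e:=X_i-X_j=a_n(\rho_e\beta_*-e+z_e),\qquad \rho_e\in[\rho,2\rho],\quad z_e\perp\beta_*,\quad\|z_e\|\le\frac1{2\sqrt p}.$$

Consider a Poisson sample. Within $4a_n$ of $x_*$, the covariates have intensity at least $a_n/h$. There $X_j$ can range over a volume $cha_n^{p-1}$, and then $X_i$ over a volume $c\rho a_n^p$. The rest of the interval is empty with probability at least $e^{-10}$. Given the covariates, $|y_i-y_j|\ge1$ has probability at least $c$.

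Hence the intervals are independently successful, each with probability at least $ca_n^{2p+1}\rho/h$. All of them fail with probability at most $\exp(-cn^{\eta/2})$. By (P2), w.o.p. there is a successful interval for every $e$.

Write $b=b_0\beta_*+z$ with $z\perp\beta_*$. Some $e$ has $e^Tz\ge\|z\|/\sqrt p$, and for this $e$,

$$w_e^Tb/a_n\le\rho_eb_0-\|z\|/(2\sqrt p).\tag{A.1}$$

Thus $b\in\mathcal P$ implies $b_0>0$ and $\|z\|\le4\sqrt p\,\rho b_0$. Conversely, a unit $b$ within $\rho/4$ of $\beta_*$ has $w_e^Tb/a_n\ge3\rho/4-3\rho/8>0$ for all $e$. This proves (a).

For unit $\beta\in\mathcal P$, the indices differ from their values at $\beta_*$ by at most $C\ell\rho=o(h)$. Each selected pair therefore remains isolated, and (2.3) gives

$$(X_i^T\Delta)^2+(X_j^T\Delta)^2\le(w_e^T\beta)^2\|\Delta\|_H^2 .$$

This proves the first inequality in (b).

For the second, note that $w_e^T\beta\le Ca_n\rho$, and write $\Delta=b_0\beta_*+z$. By (A.1), $\|z\|\le C\rho(|b_0|+\|\Delta\|_H)$. Since $|X_i^T\beta_*|\ge c$, we also have $c|b_0|\le C\rho\|\Delta\|_H+\ell\|z\|$. As $\ell\rho\to0$, these two bounds give the claim. □

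We next separate well populated windows from the others. Fix $\beta_*$ and a number $M$ with $n^\nu\le M\le1/h$ for some $\nu>0$. Let $N_i=nhf_{\beta_*}(X_i^T\beta_*)$, and define the *dense* and *sparse* sets

$$\mathcal D=\{i:N_i\ge M\},\qquad\mathcal S=\{i:N_i<M\}.$$

A set used as a subscript on $\Psi$ or $H$ restricts the sum to that set.

By Chernoff's bound, w.o.p. each $i$ has at most $C\max(N_i,M)$ indices $j$ with $|v_{ij}(\beta_*)|\le4$, where $C$ is absolute. Cutting $[-\ell,\ell]$ into intervals of length $h$ then gives

$$|\mathcal S|\le C\ell M/h,\qquad\sum_{i\in\mathcal D}N_i^{-1}\le C\ell/h.\tag{A.2}$$

Also $\Pr(i\in\mathcal S)\le C\ell M/(nh)$. Given $X_i$ with $i\in\mathcal S$, each $v_{ij}(\beta_*)$ with $j\neq i$ has density at most $2M/n$ on $[-4,4]$.

Let $\mathcal B$ be the set of unit vectors within $h^{3/2}$ of $\beta_*$. Put $\Gamma_i=\sum_jK_{ij}(1,v_{ij})^T(1,v_{ij})$. When $\Gamma_i$ is invertible, $\hat g_i=(Sy)_i$ and $\hat g_i'=(Dy)_i$, where

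$$(S_{ij},hD_{ij})^T=K_{ij}\Gamma_i^{-1}(1,v_{ij})^T .$$

Finally, let $\tau_i=D_{ii}-\sum_jD_{ij}S_{ij}$. Given the covariates, $(D\varepsilon)_i(\varepsilon-S\varepsilon)_i$ has mean $\sigma^2\tau_i$.

**Lemma A.3.** (a) *Uniformly in $\beta\in\mathcal B$,*

$$\Psi_{\mathcal D}\prec\{1+\sqrt n(h^2+\|\beta-\beta_0\|)\}(\sqrt n+h^{-3/2})+h^{-2}M^{-1/2}.$$

(b) *Let $1/6<\gamma<1/3$ and $\beta_*=\beta_0$. Let $J$ be determined by the covariates, with $\{i:N_i\ge C_1M\}\subset J\subset\mathcal D$ for a constant $C_1$. Put $\zeta_n=n^{-1/2}\sum_i\xi_i\varepsilon_i$. Uniformly in $\|\beta-\beta_0\|\le n^{-1/2}\log n$,*

$$\Psi_J=\sqrt n\,\zeta_n-nW(\beta-\beta_0)-nh^2\chi+O_\prec(n^{1/2-c}+h^{-2}M^{-1/2}),$$

$$H_J/n=A+O_\prec\{h+(nh^3)^{-1/2}\}.$$

**Proof.** In this proof $S$ and $D$ are restricted to dense rows. Put

$$\theta_i=N_i^{-1/2}+h+\|\beta-\beta_*\|/h\le3M^{-1/2}.$$

Let $\psi$ be Lipschitz and supported on $[-1,1]$. Bernstein's inequality at $\beta_*$ and the Lipschitz property give $\sum_j\psi(v_{ij})=N_i\{\int\psi+O_\prec(\theta_i)\}$ on $\mathcal B$. Apply this to $v^kK(v)$ and $v^kK(v)^2$. We obtain $\Gamma_i/N_i=\operatorname{diag}(1,\mu_2)+O_\prec(\theta_i)$ and, w.o.p.,

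$$|S_{ij}|+h|D_{ij}|\le CN_i^{-1}1\{|v_{ij}|\le1\},\qquad\tau_i\prec\frac{\theta_i}{hN_i}.\tag{A.3}$$

The bound on $\tau_i$ uses the symmetry of $K$.

By the Schur test, $\|S\|\le C$ and $\|D\|\le C/h$. By (A.2), $\|D\|_F^2\prec h^{-3}$. The entries of $S$ and $D$ are Lipschitz in $\beta$ and in the bandwidth, with constants polynomial in $n$. By a net argument it therefore suffices to treat a fixed $\beta$.

Let $\mathbf g=(g(U_j))_j$, $\bar r=\mathbf g-S\mathbf g$ and $\bar g'=D\mathbf g$. For $J\subset\mathcal D$,

$$\Psi_J=\sum_JX_i\hat g_i'\bar r_i+\sum_JX_i\bar g_i'(\varepsilon-S\varepsilon)_i+\sum_JX_i(D\varepsilon)_i(\varepsilon-S\varepsilon)_i=:I_1+I_2+I_3 .$$

By (P1), (A.2) and (A.3), $I_3\prec h^{-3/2}+h^{-2}M^{-1/2}$.

(a) Linear functions are reproduced by $S$, so $\bar r_i\prec h^2+\|\beta-\beta_0\|$. Since $\sum_jD_{ij}=0$, Lemma A.1(b) with $\phi(x)=g(x^T\beta_0)$ gives $\bar g_i'\prec1+h^{-1}N_i^{-1/2}$. By (P1) the same bound holds for $\hat g_i'$. Both vectors therefore have norm $O_\prec(\sqrt n+h^{-3/2})$. Now bound $I_1$ by the Cauchy–Schwarz inequality and $I_2$ by (P1).

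(b) Lemma A.1(b) at $\beta_0$ and the Lipschitz property of $K$ give

$$\sum_jS_{ij}X_j=E(X|U_i)+O_\prec(\theta_i).\tag{A.4}$$

For $j$ in the window of $i$, we have $g(U_j)=g(u_j)-g'(U_i)X_j^T(\beta-\beta_0)+O_\prec(hn^{-1/2})$. Expanding $g(u_j)$ about $u_i$ yields

$$\bar g_i'=g'(U_i)+O_\prec(\theta_i),$$

$$\bar r_i=-\tfrac12\mu_2h^2g''(U_i)-\xi_i^T(\beta-\beta_0)+O_\prec\{(h^2+n^{-1/2})\theta_i\}.$$

Here $\sum_J\theta_i\prec nh+\sqrt n/h$, and $J$ omits only $O_\prec(M/h)$ observations. Since $1/6<\gamma<1/3$, it follows that

$$\sum_JX_i\bar g_i'\bar r_i=-nh^2\chi-nW(\beta-\beta_0)+O_\prec(n^{1/2-c}).$$

The rest of $I_1$ is $\sum_JX_i\bar r_i(D\varepsilon)_i\prec\|D\|\,\|\bar r\|\prec\sqrt n\,h+1/h$.

Next consider the coefficient of $\varepsilon_j$ in $I_2$. If $N_j\ge2C_1M$, all neighbors $i$ of $j$ belong to $J$, and $S_{ij}-S_{ji}\prec M^{-1/2}/N_j$. By (A.4), the coefficient is then $\xi_j+O_\prec(M^{-1/2})$. The remaining $O_\prec(M/h)$ coefficients are $O_\prec(1)$. Thus (P1) gives

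$$I_2-\sqrt n\,\zeta_n\prec(n/M+M/h)^{1/2}\le n^{1/2-c}.$$

Finally, $\sum_J\{\hat g_i'-g'(U_i)\}^2\prec nh^2+h^{-3}$, which gives the expansion of $H_J$. □

Sparse windows need a different argument, because their slopes are unbounded as $\beta$ varies. In the next lemma $M=n^\nu$, and exponents written as $M^C$ do not depend on $\nu$. Put $z_i=\min_{j\ne i}|v_{ij}|$ and $V_i=\sum_jK_{ij}v_{ij}^2$.

**Lemma A.4.** (a) *W.o.p., for all $i\in\mathcal S$, all $\beta\in\mathcal B$ and all bandwidths in $[h/2,3h/2]$,*

$$|r_i|\le C\ell M^{1/2},\qquad h|\hat g_i'|\le C\ell M\min\{1/z_i,\ (M/V_i)^{1/2}\}.\tag{A.5}$$

*Moreover,*

$$\sum_{i\in\mathcal S}\min\{1,h/z_i(\beta_*)\}\prec M^3.\tag{A.6}$$

(b) *Let $\kappa>0$ and $\|\beta_*-\beta_0\|\le h$, and let $\nu$ be small enough in terms of $\kappa$ and $\gamma$. There is an event $\mathcal G$, determined by the covariates, with $\Pr(\mathcal G^c)\le C\ell/M$ and*

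$$1_{\mathcal G}\sup_{\|\beta-\beta_*\|\le h^{3/2+\kappa}}\|\Psi_{\mathcal S}(\beta)\|\prec h^{-2}/M .$$

**Proof.** (a) Comparison with the zero fit gives $K(0)r_i^2\le\sum_jK_{ij}y_j^2$. If $V_i=0$, then $\hat g_i'=0$. Otherwise,

$$\det\Gamma_i=\sum_{j<k}K_{ij}K_{ik}(v_{ij}-v_{ik})^2\ge K(0)V_i,\qquad h\hat g_i'=\frac{\sum_{j,k}K_{ij}K_{ik}v_{ij}(y_j-y_k)}{\det\Gamma_i}.$$

Hence $h|\hat g_i'|\le C\ell M\sum_jK_{ij}|v_{ij}|/V_i$. The last sum is at most $V_i/z_i$, and it is at most $C(MV_i)^{1/2}$. This proves (A.5).

Let $z\in[h,2]$, and use two staggered partitions of $[-\ell,\ell]$ into intervals of length $2zh$. Two indices closer than $zh$ share an interval in one of the partitions. In a Poisson sample, the intervals of one partition that meet $\{u:nhf_{\beta_*}(u)<M\}$ independently contain two or more points, each with probability at most $CM^2z^2$.

By Chernoff's bound and (P2), w.o.p. at most $C\ell M^2z/h$ of these intervals do so. Each contains at most $CM$ points. Hence

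$$\#\{i\in\mathcal S:z_i(\beta_*)\le z\}\prec M^3z/h .$$

Summing over $z=h,2h,4h,\dots$, and using (A.2) for $z_i>1$, proves (A.6).

(b) On the stated ball, every $v_{ij}$ changes by at most $\omega=2\ell h^{1/2+\kappa}$. Consider the distances from $v_{ij}(\beta_*)$, $j\ne i$, to the set $\{-1,0,1\}$. Let $x_i\le x_i'$ be the two smallest. Put $\vartheta=M^{-14}$, and call a sparse index *regular* if $x_i>\vartheta$. For small $\nu$ we have $\omega=o(\vartheta)$.

*Irregular indices.* Define

$$\Xi=\sum_{i\in\mathcal S}1\{x_i\le\vartheta,\ x_i'\le1\}\,(x_i')^{-3/2}.$$

The density bound stated after (A.2) gives

$$\Pr(x_i'\le2\omega\text{ for some }i\in\mathcal S)\le C\ell M^3\omega^2/h\le1/M,$$

$$E\Xi\le\frac{C\ell M^3}h\int_0^1\min(x,\vartheta)x^{-3/2}\,dx\le\frac{C\ell}{M^4h}.$$

We include in $\mathcal G$ the requirements that $x_i'>2\omega$ for all $i\in\mathcal S$ and that $\Xi\le M^{-3}/h$.

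If at most one $j\ne i$ has $K_{ij}>0$ at $\beta$, then $\hat g_i'r_i=0$. Otherwise $x_i'\le1$, and some $v_{ij}(\beta)\in(-1,1)$ is at distance at least $x_i'-\omega\ge x_i'/2$ from $\{-1,0,1\}$. By (C3), $V_i\ge c(x_i')^3$. By (A.5), the irregular indices therefore contribute $O_\prec(M^2\Xi/h)=O_\prec(h^{-2}/M)$ to $\Psi_{\mathcal S}$.

*Regular indices.* The window of a regular index contains the same observations throughout the ball. If it contains only $i$, the contribution is zero and we set $\tau_i=0$. Otherwise $V_i\ge c\vartheta^3$, so $\|\Gamma_i^{-1}\|\le M^C$.

Replacing $\beta$ by $\beta_*$ then changes $h\hat g_i'r_i$ by $O_\prec(M^C\omega)$. The signal $g(U_j)$ varies by at most $C\ell h$ over the window, and adding a constant to $y$ changes neither $\hat g_i'$ nor $r_i$. So replacing $y$ by $\varepsilon$ causes a further change of $O_\prec(M^Ch)$. On regular rows, $\|S\|\le M^C$ and $\|D\|_F\le M^Ch^{-3/2}$. By (A.2) and (P1), the total contribution of these rows is

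$$\frac{\sigma^2}h\sum_iT_i+O_\prec(M^Ch^{-3/2}).$$

Here $T_i=h\tau_i(\beta_*)X_i$ if $i$ is sparse and regular, $\|X_i\|\le\ell$, and at most $CM$ indices $j$ have $|v_{ij}(\beta_*)|\le2$. Otherwise $T_i=0$. In all cases $\|T_i\|\le M^C$.

It remains to obtain cancellation in $\sum_iT_i$. Work at $\beta_*$, and condition on sparse $X_i$ and $X_k$ with $|u_i-u_k|>4h$. Reflect about $u_i$ all the other indices that lie in $[u_i-2h,u_i+2h]$. Since $K$ is symmetric, this changes the sign of $T_i$. It leaves $T_k$ unchanged.

By Lemma A.1(a), $|f_{\beta_*}'|\le M^2/(nh)$ on this interval. The reflection therefore changes the joint law of the other indices by at most $CM^2h$ in total variation. Hence

$$|E(T_i^TT_k\,|\,X_i,X_k)|\le M^Ch .$$

The expected number of such pairs is at most $M^Ch^{-2}$. The expected number of the remaining sparse pairs, including those with $i=k$, is at most $M^C/h$. Thus $E\|\sum_iT_i\|^2\le M^C/h$.

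By Chebyshev's inequality, with a larger $C$, we have $\|\sum_iT_i\|\le M^Ch^{-1/2}$ outside an event of probability $1/M$. We add this requirement to $\mathcal G$. For small $\nu$, $M^Ch^{-3/2}\le h^{-2}/M$, which proves (b). □

By (A.2), (A.3), (A.5) and a net argument, w.o.p. $\sum_ir_i^2\le Cn\ell^2$ for all unit $\beta$ and all bandwidths in $[h/C_0,C_0h]$. The plug-in tuning parameter is therefore covered by $\bar\lambda_n=n^{-1/2}\log^3n$.

### A.1. Proof of Theorem 3.1

By sign symmetry, assume $\delta:=d(\beta,\beta_0)=\|\beta-\beta_0\|$. Take a net of directions and bandwidths with mesh $n^{-B}$, where $B$ is large. Apply Lemmas A.2–A.4 at every net point with $M=n^\nu$, and use the net point nearest to the given direction and bandwidth.

Since the exponent in Lemma A.2 is arbitrarily small, $\|\Delta\|\prec h^2\|\Delta\|_H$. Lemma A.3(a) and the Lipschitz property in its proof give $\Psi_{\mathcal D}\prec n\delta+h^{-2}$. Also $n\bar\lambda_n\prec h^{-2}$.

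For $i\in\mathcal S$, (A.5) gives

$$|\hat g_i'X_i^T\Delta|\le\min(\|\Delta\|_H,\ \ell|\hat g_i'|\,\|\Delta\|)\prec M\min\{1,h/z_i(\beta_*)\}\|\Delta\|_H ,$$

because $z_i(\beta)\ge z_i(\beta_*)/2$ whenever $z_i(\beta_*)\ge h$. By (A.5) and (A.6), it follows that $\Psi_{\mathcal S}^T\Delta\prec M^5\|\Delta\|_H$.

Substituting these bounds in (2.2) gives $\|\Delta\|_H\prec nh^2\delta+M^5$. Therefore

$$\|\Delta\|\prec nh^4\delta+M^5h^2 .$$

The exponent $\nu$ is arbitrarily small, and $\|\beta^+-\beta\|\le2\|\Delta\|$. □

### A.2. Proof of Theorem 3.2

We first prove a confinement statement for any $\gamma\in(1/4,1/2)$. Let $0<c_2<2\gamma-1/2$, and let $\rho=n^{\eta'}h^2$ with $0<\eta'<\min(\eta,c_2,\gamma/4)$. Apply Lemma A.2 at every point of a $\rho/4$-net of the sphere. Then w.o.p. every starting value lies in one of the resulting cones $\mathcal P$.

Suppose that

$$\|\Psi(\beta)\|\le n^{-c_2}h^{-2}\quad\text{for all unit }\beta\in\mathcal P.\tag{A.7}$$

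For an admissible step from such a $\beta$, inequality (2.2) and Lemma A.2(b) give

$$\|\Delta\|_H\le C\ell\rho\{\|\Psi(\beta)\|+n\bar\lambda_n\}\le C\ell n^{\eta'-c_2}<\tfrac12 .$$

Hence $|w_e^T\Delta|<w_e^T\beta$ for every $e$. So $\beta+\Delta\in\mathcal P$, and since $\mathcal P$ is a cone, $\beta^+\in\mathcal P$. By induction all iterates lie in $\mathcal P$. They are therefore within $C\rho\le n^\eta h^2$ of $\beta^{(0)}$.

(a) Since $\alpha>3\gamma/2$, there is a $\kappa>0$ with $2n^{-\alpha}\le h^{3/2+\kappa}$ for large $n$. Apply Lemmas A.3(a) and A.4(b) at $\beta_*=\beta_0$. On $\mathcal G$, uniformly in $\|\beta-\beta_0\|\le2n^{-\alpha}$,

$$\Psi(\beta)\prec n^{1-\alpha}+h^{-2}M^{-1/2}.$$

Since $1-\alpha<2\gamma$, there is a $c_2>0$ such that (A.7) holds for the cone of every start within $n^{-\alpha}$ of $\beta_0$. This proves (a).

(b) We may assume that $\eta$ is small. Write $d_k=d(\beta^{(k)},\beta_0)$, and suppose that $k$ is the first index with $d_k\le n^{-\alpha}$. By Theorem 3.1,

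$$d_k\ge(1-n^{1+\eta}h^4)d_{k-1}-n^\eta h^2\ge\{1-o(1)\}n^{-\alpha}.$$

Part (a), applied with $\beta^{(k)}$ as the starting value, shows that all later iterates stay within $o(n^{-\alpha})$ of $\beta^{(k)}$. □

### A.3. Proof of Theorem 3.3

Let $\hat\beta$ be the ordinary least squares estimate, and assume $c_1>0$ by symmetry. The central limit theorem gives $\sqrt n(\hat\beta-c_1\beta_0)\Rightarrow N(0,V)$, with $V$ positive definite. Hence

$$\sqrt n(\beta^{(0)}-\beta_0)\Rightarrow N(0,c_1^{-2}PVP).$$

Each coordinate $j>s$ of this limit has positive variance. Thus (b) and (c) follow from (a). For $\gamma<1/3$, part (a) follows from Theorem 3.2.

Now let $\gamma\ge1/3$ and $r=h^{7/4}$, so that $r=o(n^{-1/2})$. Cover the unit vectors within $n^{-1/2}\log n$ of $\beta_0$ by at most $C(n^{-1/2}\log n/r)^{p-1}$ caps $E_l$ of radius $r/2$. Their centers are within $h$ of $\beta_0$, because $\gamma<1/2$. Let $\mathcal G_l$ be the event of Lemma A.4(b) for the center of $E_l$, with $\kappa=1/4$.

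Given the covariates, $\hat\beta$ is normal. On the event $\sum_iX_iX_i^T\preceq CnI$, whose probability tends to one, its conditional density is at most $Cn^{p/2}$. On this event,

$$\Pr\{\beta^{(0)}\in E_l,\ \|\hat\beta-c_1\beta_0\|\le(\log n/n)^{1/2}\mid X_1,\dots,X_n\}\le Cn^{(p-1)/2}r^{p-1}\log n .$$

Each $\mathcal G_l$ depends only on the covariates. Multiplying by $1_{\mathcal G_l^c}$, taking expectations and summing over $l$ gives

$$\Pr(\beta^{(0)}\in E_l\text{ and }\mathcal G_l\text{ fails, for some }l)\le C\ell(\log n)^p/M+o(1)\to0 .$$

So with probability tending to one, Lemmas A.3(a) and A.4(b) give $\|\Psi\|\le n^{-c_2}h^{-2}$ within $r/2$ of $\beta^{(0)}$, for some $c_2>0$. Since $\rho=o(r)$, condition (A.7) holds, and (a) follows. □

### A.4. Proof of Theorem 3.4

Take $\beta_*=\beta_0$. Let $\tilde b=\beta+H^{-1}\Psi$ be the unpenalized update. We first show that, uniformly in $\|\beta-\beta_0\|\le n^{-1/2}\log n$, we have $H/n\to A$ in probability and

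$$\tilde b=\beta+A^{-1}\{n^{-1/2}\zeta_n-W(\beta-\beta_0)-h^2\chi\}+o_p(n^{-1/2}).\tag{A.8}$$

In cases (a) and (b), take $M=n^\nu$ with $\nu$ small. The probability that some sparse $i$ has $z_i(\beta_0)\le h/M^3$ is at most $C\ell/M$. On the ball, the $v_{ij}$ change by at most $2\ell n^{-1/2}\log n/h$, which is $o(h/M^3)$ because $\gamma<1/4$.

By (A.5) and (A.6), with probability tending to one, $\sum_{\mathcal S}|\hat g_i'|\le M^Ch^{-2}$. Hence $\|\Psi_{\mathcal S}\|\le M^Ch^{-2}$ and $\|H_{\mathcal S}\|\le M^Ch^{-4}$. Combine these bounds with Lemma A.3(b) for $J=\mathcal D$. The remainder in $\Psi$ is $o_p(\sqrt n)$, and $(h^2+n^{-1/2}\log n)\|H/n-A\|=o_p(n^{-1/2})$. This gives (A.8).

In case (c), take $M=c/h$ with $c$ small. W.o.p. the retained set $J(\beta)$ satisfies the inclusions in Lemma A.3(b). It is determined by the position of $\beta$ relative to the hyperplanes $(X_j-X_i)^T\beta=\pm h$. It therefore takes at most $n^C$ values, all determined by the covariates. Applying Lemma A.3(b) to each value gives (A.8), since $h^{-2}M^{-1/2}\asymp h^{-3/2}\le n^{1/2-c}$.

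Up to a constant, (2.1) equals $\|b-\tilde b\|_H^2+n\sum_jp_\lambda(|b_j|)$, where $b=\beta+\Delta$. Comparing its minimizer $b$ with $\tilde b$ gives $\|b-\tilde b\|\le C\lambda$.

In case (b), it follows that $b=\beta_0-h^2A^{-1}\chi+o_p(h^2)$. Since $PA^{-1}\chi\ne0$, this proves (b).

In cases (a) and (c), there is a constant $c_0$ with $h^2A^{-1}\chi=c_0h^2\beta_0+o(n^{-1/2})$. Put $b^\circ=(1-c_0h^2)\beta_0$ and $t=\sqrt n(\beta-\beta_0)$. The following bounds hold uniformly for $t$ in bounded sets.

The first $s$ coordinates of $b$ lie where SCAD is constant. The penalty at $b$ is thus at least the penalty at $b^\circ$, and so

$$\|b-\tilde b\|_H\le\|b^\circ-\tilde b\|_H=O_p(1).$$

For $j>s$ this gives $|b_j|<\lambda$ with probability tending to one. If $b_j\ne0$, stationarity would require $n\lambda=2|\{H(b-\tilde b)\}_j|=O_p(\sqrt n)$, contrary to $\sqrt n\,\underline\lambda_n\to\infty$. Hence $b$ has the support of $\beta_0$ with probability tending to one.

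Solving $\{H(b-\tilde b)\}_1=0$ and normalizing, we obtain

$$t_1^+=P_{11}A_{11}^{-1}\{(A-W)t+\zeta_n\}_1+o_p(1),\qquad t^+=\sqrt n(\beta^+-\beta_0).$$

Let $t^\circ=W_{11}^+(\zeta_n)_1$. Since $\beta_0^T\zeta_n=0$, we have $W_{11}t^\circ=(\zeta_n)_1$. After the first step $t$ is supported on the first $s$ coordinates, and the recursion becomes

$$W_{11}^{1/2}(t_1^+-t^\circ)=\big(I-W_{11}^{1/2}A_{11}^{-1}W_{11}^{1/2}\big)W_{11}^{1/2}(t_1-t^\circ)+o_p(1).$$

Since $W_{11}\preceq A_{11}$, the matrix in parentheses has norm $q<1$ on the range of $W_{11}$, which is $\beta_{10}^\perp$. Also $\beta_0^Tt=-\|t\|^2/(2\sqrt n)$.

On the event that $t^{(0)}$ and $\zeta_n$ are bounded by a given constant, induction therefore keeps all iterates in a fixed bounded set, with probability tending to one. It also gives

$$\|t_1^{(k)}-t^\circ\|\le O_p(1)\,q^{k-1}+o_p(1),$$

uniformly in $k\ge1$. Finally, $t^\circ\Rightarrow N(0,\sigma^2W_{11}^+)$ by the central limit theorem. This proves (a) and (c). □
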